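# Crowd Filtering with Multiple Filters: Tight Bounds on the Size of Optimal Finite-State Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of deciding, from at most $m$ noisy human answers, whether an item satisfies $k$ independent filters. The CrowdScreen framework solves it with a table indexed by a $2k$-dimensional grid, and leaves open whether a smaller representation exists. We show that, in the worst case, the grid is essentially the smallest finite-state representation of an exactly optimal strategy. For $k\ge2$ and $m\ge100k^3$, minimizing expected cost under an error bound can require $(m/10k)^{2k}$ states, even with randomization, while the grid has at most $(2m/k)^{2k}$. These instances use workers who are barely better than guessing. For identical filters with error rates near any prescribed value in $(0,1/2)$, a suitable selectivity and large $m$, minimizing error can still require $(m/5k)^k$ states. Finally, with $m$ in unary, deciding whether an error bound can be met is PSPACE-complete, and minimum-error strategies always have polynomial-size circuits if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

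## 1. INTRODUCTION

A database that can consult a crowd can evaluate predicates for which it has no program. A rental site, for example, may want the photographs that show a kitchen, are in focus, and carry no watermark. Each property is a *filter*. Workers are paid per answer and are sometimes wrong, so the system needs a *strategy* that says which filter to ask about next, when to stop, and what to conclude.

Parameswaran et al. [9] formalized this task in CrowdScreen. Their strategies are tables, prepared before any answer arrives, with an entry for every possible tally of YES and NO answers. With $k$ filters and a budget of $m$ questions, the tallies form a grid with $\Theta(m^{2k})$ points for fixed $k$. In their Section 6 they note that any output in this format must be that large, and they ask whether an optimal or approximately optimal strategy can be represented more compactly.

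There are good reasons to expect that it can. Only reachable tallies need an entry. Tallies with the same future behavior can share one. With error-free workers, sorting the filters already gives an optimal strategy. So how much of the grid is needed? Does it help if the filters are identical, or if the strategy may compute its next action instead of looking it up?

We answer these questions for exact optimization. To our knowledge, the only earlier size bound for this problem is the count of grid entries, which says nothing about other formats. Section 6 discusses related work.

The results are as follows:

- In Section 3, we show that for $k\ge2$ and $m\ge100k^3$, an optimal finite-state strategy can need $(m/10k)^{2k}$ states. This matches the grid up to a factor $2^{O(k)}$, so the worst-case size is $\Theta(m^{2k})$ for each fixed $k$. The construction uses error rates close to $1/2$.
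- In Section 4, we show that the exponential growth also occurs with accurate workers. For large $m$, identical filters with error rates near any given $e\in(0,1/2)$ and a suitable selectivity need $(m/5k)^k$ states to minimize error.
- In Section 5, we allow strategies to be arbitrary circuits. Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, polynomial-size circuits cannot always meet an attainable error bound within the budget. Hence they offer no approximation guarantee on cost when both constraints are hard.

We make no claim about strategies that may exceed the error bound or the budget.

## 2. PRELIMINARIES

### 2.1 Formal Definitions

An item has independent hidden bits $V_1,\dots,V_k$, with *selectivities* $s_i=\Pr[V_i=1]$. It is *good* if every bit is 1. A question about filter $i$ returns YES or NO, with error rates

$$e_{i0}=\Pr[\text{YES}\mid V_i=0],\qquad e_{i1}=\Pr[\text{NO}\mid V_i=1].$$

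Answers are independent given the bits. In our constructions all parameters lie in $(0,1)$, so every sequence of answers is possible.

A *history* is a sequence of questions and their answers. A deterministic *strategy* is a decision tree of depth at most $m$ whose leaves say Pass (the item is good) or Fail. A probabilistic strategy is a mixture of such trees. We write $E$ for the probability of a wrong output and $C$ for the expected number of questions.

### 2.2 The Problems

We use the multiple-filter versions of Problems 1, 4 and 5 of [9], with weak inequalities so that optima are attained.

**PROBLEM 1 (COST).** *Given $\tau$, minimize $C$ subject to $E\le\tau$.*

**PROBLEM 2 (ERROR).** *Minimize $E$.*

**PROBLEM 3 (ERROR UNDER A COST BOUND).** *Given $\alpha$, minimize $E$ subject to $C\le\alpha$.*

### 2.3 Representations

A *controller* has a finite set of states, one of which is the start state. Each state carries a probability distribution over instructions. An instruction is Pass, Fail, or a filter to ask about together with a successor state for each answer. The controller must stop within $m$ questions. Its *size* is its number of states. Decision trees, decision diagrams, and grids with pruned or merged points are all controllers.

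Let $x_i$ and $y_i$ count the NO and YES answers to filter $i$. The likelihood of a history depends only on these counts. Each problem therefore has, when feasible, an optimal controller with one state per count vector, and the linear program of [9] finds one. For $m\ge5k$ its size is

$$\binom{m+2k}{2k}\le(2m/k)^{2k}. \tag{1}$$

For lower bounds, fix an objective that is the expectation of a payoff, such as $E+\mu C$. Two histories *conflict* if no decision tree is a within-budget optimal continuation of both.

**LEMMA 2.1 (CONFLICTS).** *If an optimal controller reaches each of $K$ pairwise conflicting histories with positive probability, then it has at least $K$ states.*

PROOF. For each history, choose a state that the controller occupies after it with positive probability. Suppose two histories are given the same state. The behavior from that state is a mixture of decision trees. Every tree of positive weight respects the budget after both histories. It is also optimal after both, since otherwise replacing it would improve the objective. So the two histories do not conflict. □

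### 2.4 Filters as Fair Bets

Two of our constructions use a simpler game. A player has a *fortune* $z$, initially $z_0$, and $k$ available *bets* $(u_i,v_i)$ with $u_i,v_i>0$. Bet $i$ adds $u_i$ with probability $p_i=v_i/(u_i+v_i)$, which we call YES. Otherwise it subtracts $v_i$, which we call NO. Its increment has mean zero and variance $u_iv_i$.

After at most $m$ bets, the player either Passes and receives $z$, which may be negative, or Fails and receives 0. The strategies are the same trees as before. Let $G$ be the expected amount received and $L$ the expected number of bets.

**LEMMA 2.2 (SIMULATION).** *Given a game with rational data and a rational $\delta\in(0,1]$, one can construct $k$ filters with rational parameters, and a rational $\eta>0$, such that every strategy satisfies*

$$\left|\frac{P-E}{\eta}-G\right|\le\delta,\qquad |C-L|\le\delta,$$

*where $P=\prod_i s_i$. The construction takes time polynomial in $m$ and the input length.*

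PROOF. Let $\Lambda\ge1$ bound $|z_0|$ and all $u_i,v_i$. Put $H=3k\Lambda(m+1)$, $\eta=\delta/(2mH^2)$ and $\beta=\eta H<1$. Choose

$$s_1=(1+\eta z_0)\frac{k}{k+1},\qquad s_i=\frac{k+i-1}{k+i}\quad(i\ge2).$$

Then $P=(1+\eta z_0)/2$ and $r_i:=s_i/(1-s_i)\le3k$.

Suppose an answer to bet $i$ has probability $p$ and increment $\Delta$. Give that answer probability $p(1+\eta\Delta)$ when $V_i=1$, and $p(1-\eta r_i\Delta)$ when $V_i=0$. These numbers are positive, and they define distributions because the bet is fair.

Fix a history $h$ with game probability $p(h)$ and final fortune $z(h)$. Given the bits, its probability has the form $p(h)\prod_t(1+\xi_t)$. Each $\xi_t$ has mean zero over the bits. Whenever $\sum_t|\xi_t|\le\beta$, the product differs from $1+\sum_t\xi_t$ by at most $\beta^2$. Apply this once averaging over the bits, and once for a good item with the extra factor $2P=1+\eta z_0$:

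$$\left|\frac{\Pr[h]}{p(h)}-1\right|\le\beta^2,\qquad \left|\frac{2\Pr[h,\text{good}]}{p(h)}-1-\eta z(h)\right|\le\beta^2.$$

For a tree, $P-E$ is the sum of $2\Pr[h,\text{good}]-\Pr[h]$ over its Pass leaves. The two errors in the statement are thus at most $2\beta^2/\eta\le\delta$ and $m\beta^2\le\delta$. Averaging extends this to mixtures. □

## 3. A TIGHT LOWER BOUND

This section shows that (1) has the right exponent.

**THEOREM 3.1 (SIZE OF OPTIMAL CONTROLLERS).** *For every $k\ge2$ and $m\ge100k^3$, there are $k$ filters with rational parameters, and thresholds $\tau$ and $\alpha$, such that every optimal controller for Problem 1 or Problem 3 has at least $(m/10k)^{2k}$ states.*

We build a game in which all bets are nearly the same, so the optimal strategy takes a majority vote and stops once the result is known. A small charge per bet makes the preferred bet depend on the current lead in the vote. The answers can then steer the strategy to a full-dimensional set of tallies. A near-tie just before the end forces it to remember which tally it saw.

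### 3.1 The Bets

Define

$$a_i=(8km)^i,\qquad c_1=a_1,\qquad c_{i+1}=c_i+(2i+1)(a_{i+1}-a_i),\qquad \lambda=\frac{2^{-m-2}}{km\,a_k}.$$

Note that $a_i\le c_i\le2ka_i$. For a small rational $\varepsilon>0$, bet $i$ is

$$u_i=1-\varepsilon(a_i+2\lambda c_i),\qquad v_i=1+\varepsilon(a_i-2\lambda c_i).$$

Thus $p_i=\frac12+\frac12\varepsilon a_i+O(\varepsilon^2)$. The objective is to maximize $G-\lambda L$. All limits below let $\varepsilon\to0$ with $k$ and $m$ fixed.

With $t$ bets remaining, write the fortune as $z=d+w$. The *lead* $d$ is an integer with $d+t$ odd, which rises by one on YES and falls by one on NO. The remainder $w$ is the *offset*. A *position* $(t,d)$ is *open* if $|d|<t$, and *decided* if $|d|=t+1$.

The optimal value satisfies $U_0(z)=z^+$ and

$$U_t(z)=\max\{z^+,\max_iQ_{t,i}(z)\},\qquad Q_{t,i}(z)=-\lambda+p_iU_{t-1}(z+u_i)+(1-p_i)U_{t-1}(z-v_i).$$

Each $U_t$ is a maximum of finitely many affine functions, one per tree. It is therefore convex, and converges uniformly on bounded intervals to its value $U_t^0$ at $\varepsilon=0$. Let $S_t$ denote a sum of $t$ independent fair signs.

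### 3.2 The Optimal Strategy

We first determine when the strategy stops.

**LEMMA 3.2 (STOPPING).** *Let $|w|\le1/2$ and let $\varepsilon$ be small. At an open position, every optimal action is a bet. At a decided position, the only optimal action is to Pass if $d>0$ and to Fail if $d<0$. At both kinds of position,*

$$U_t^0(d+w)=\mathbb E(d+w+S_t)^+-\lambda\big(t+1-\mathbb E|d+S_t|\big). \tag{2}$$

PROOF. Take $\varepsilon=0$, so that all bets are identical, and consider betting until the position is decided. Further bets could not change the sign of the fortune, so this rule receives $\mathbb E(d+w+S_t)^+$. Its expected number of bets is $t+1-\mathbb E|d+S_t|$. Indeed, this expression vanishes at decided positions, and at open positions it equals one plus its average over the two successors.

At a decided position a bet gains nothing and costs $\lambda$. At an open position, the all-YES and all-NO sequences of length $t$ end at least $1/2$ above and below zero. The rule therefore beats stopping by at least $2^{-m-1}-\lambda m>0$. So the rule is optimal, which proves (2). These comparisons have uniform positive margins, and they persist for small $\varepsilon$. □

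We next determine which bet it takes. At an open position define

$$R=d+S_{t-1},\qquad \rho=\Pr[R=0]>0,\qquad \psi_t(d)=\frac{\mathbb E[\operatorname{sign}R]}{\rho}.$$

**LEMMA 3.3 (SCORES).** *Let $\bar Q(z)=-\lambda+\frac12(U_{t-1}(z+1)+U_{t-1}(z-1))$. At an open position, uniformly for $|w|\le1/4$,*

$$\frac{Q_{t,i}(z)-\bar Q(z)}{\varepsilon}\longrightarrow\lambda\rho\,(a_i\theta-c_i),\qquad\text{where }\ \theta=\psi_t(d)+\frac{w}{2\lambda}.$$

PROOF. Write $U=U_{t-1}$. The numerator equals

$$(p_i-\tfrac12)[U(z+1)-U(z-1)]+p_i[U(z+u_i)-U(z+1)]+(1-p_i)[U(z-v_i)-U(z-1)].$$

The integer $R$ is even. By (2), $U^0$ is affine within distance $1/2$ of $d+1$ and of $d-1$, with respective slopes $\sigma_+=\Pr[R\ge0]$ and $\sigma_-=\Pr[R>0]$. If convex functions converge uniformly to an affine function on an interval, their difference quotients on any interior closed subinterval converge uniformly to its slope. The limit is therefore

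$$\frac{a_i}{2}\big[U^0(z+1)-U^0(z-1)-\sigma_+-\sigma_-\big]-\lambda c_i(\sigma_+-\sigma_-).$$

The difference $(R+1+w)^+-(R-1+w)^+$ equals $2$, $1+w$ or $0$ according as $R$ is positive, zero or negative. Also $|R+1|-|R-1|=2\operatorname{sign}R$. By (2), the bracket equals $w\rho+2\lambda\,\mathbb E[\operatorname{sign}R]$. Finally, $\sigma_+-\sigma_-=\rho$. □

Consecutive scores differ by

$$(a_{i+1}\theta-c_{i+1})-(a_i\theta-c_i)=(a_{i+1}-a_i)(\theta-2i-1). \tag{3}$$

So bet 1 has the unique best score when $\theta<3$, bet $k$ when $\theta>2k-1$, and bet $i$ when $2i-1<\theta<2i+1$.

**LEMMA 3.4 (BANDS AND A FINAL TEST).** *There is $\omega\in(0,\lambda)$ such that the following hold for all small $\varepsilon$.*

*(a) At an open position with $|w|\le2\omega$, the unique optimal action is bet 1 if $d\in\{0,1\}$. It is bet $\min\{k,\lceil d/2\rceil\}$ if $d\ge2$ and $t\ge m/2$.*

*(b) There is a rational $w^*$ with $|w^*|<\omega/2$ such that, at position $(3,2)$, the unique optimal action is bet 1 for $-\omega\le w<w^*$ and bet 2 for $w^*<w\le\omega$.*

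PROOF. Put $n=t-1$. For $d\ge0$, symmetry gives

$$\psi_t(d)=\frac{\Pr[-d<S_n\le d]}{\Pr[S_n=d]}.$$

The numerator has $d$ terms. Each is at least the denominator, and for $d\ge2$ one is larger. Thus $\psi_t(0)=0$, $\psi_t(1)=1$, and $\psi_t(d)>d$ for $d\ge2$.

Suppose $t\ge m/2$, so that $n\ge49k^3$. For $2\le j\le2k$ with the parity of $n$,

$$\frac{\Pr[S_n=j-2]}{\Pr[S_n=j]}=\frac{n+j}{n-j+2}\le1+\frac{8k}{n}.$$

For $2\le d\le2k$, at most $k$ such steps separate $d$ from a mode of $S_n$. Hence

$$\psi_t(d)\le d\exp(8k^2/n)\le d+32k^3/n<d+1.$$

By (3), the bet named in (a) has the unique best score at $w=0$. There are finitely many positions, so the same holds for $|w|\le2\omega$ if $\omega$ is small. Lemmas 3.2 and 3.3 now give (a).

For (b), we have $\psi_3(2)=3$. When $|w|\le\omega$, therefore, only bets 1 and 2 can be optimal. For small $\varepsilon$, bet 1 is strictly better at $w=-\omega/2$ and bet 2 is strictly better at $w=\omega/2$.

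The only open positions after $(3,2)$ are $(2,1)$ and $(1,0)$. The offset there is at most $2\omega$ in absolute value, so (a) and Lemma 3.2 fix the remaining play. Consequently $Q_{3,2}(2+w)-Q_{3,1}(2+w)$ is affine on $[-\omega,\omega]$, with rational coefficients. Let $w^*$ be its zero. □

### 3.3 Conflicting Histories

Fix a rational $\varepsilon$ small enough for these lemmas, and so small that $m$ bets change the offset by less than $\omega/10$. Start at the lead $d_0\in\{0,1\}$ for which $d_0+m$ is odd. The initial offset is chosen below.

Let $N=\lfloor m/10k\rfloor$. A *loop* is a YES followed by a NO. For each $\mathbf n\in\{0,\dots,N\}^{2k}$ we define two answer sequences, in which every answer is given to the bet named in Lemma 3.4(a).

**The ascent $h(\mathbf n)$:**

1. If $d_0=0$, answer YES to reach lead 1.
2. For $j=1,\dots,2k-1$, perform $n_j$ loops at lead $j$ and then answer YES.
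3. Answer YES $n_{2k}$ more times.

**The descent $g(\mathbf n)$:**

1. Answer NO $n_{2k}$ times, then perform $N-n_{2k}$ loops at lead $2k$.
2. For $j=2k-1,\dots,1$, answer NO and then perform $N-n_j$ loops at lead $j$.
3. Repeat the pair NO, YES until the position is $(4,1)$, and then answer YES.

Before step 3 of the descent, at most $4k+4kN\le m/2$ bets have been made, and the lead is at most $2k+N+1<m/2$. In step 3, bets are made only at leads 0 and 1. All these positions are open and covered by Lemma 3.4(a). The play ends at $(3,2)$.

The tally of $h(\mathbf n)g(\mathbf n)$ does not depend on $\mathbf n$. Each lead $j<2k$ contributes $N$ loops, and the play from lead $2k$ upward contributes $N$ answers of each kind to bet $k$. So the whole play changes the offset by a constant, which we call $\Gamma$.

**LEMMA 3.5 (DISTINCT OFFSETS).** *Different ascents change the offset by different amounts.*

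PROOF. With $n_0=0$, the tally of $h(\mathbf n)$ is

$$x_i=n_{2i-2}+n_{2i-1},\qquad y_i=n_{2i-1}+n_{2i}+\text{a term independent of }\mathbf n.$$

Reading $x_1,y_1,x_2,y_2,\dots$ in order recovers $\mathbf n$. It remains to recover the tally from the change in offset, which is

$$-\varepsilon\Big[\sum_ia_i(x_i+y_i)+2\lambda\sum_ic_i(y_i-x_i)\Big].$$

Suppose two tallies give the same change. Their second terms in the bracket differ by at most $2\lambda\cdot2ka_k\cdot2m<1$, and their first terms are integers. So each of the two sums agrees separately.

The first sum determines every $x_i+y_i$, as a digit in base $8km$. Suppose $j$ is the largest index at which $y_j-x_j$ differs. It changes the second sum by at least $a_j$, whereas smaller indices change it by at most $2k\cdot(a_j/8km)\cdot2m=a_j/2$. This is impossible, so the tallies are equal. □

Choose a rational $\xi\in(0,\omega/10)$ smaller than the gap between any two of these changes. Set the initial offset to $w^*+\xi-\Gamma$. Every play then keeps its offset in $[-\omega,\omega]$, and every optimal strategy reaches every ascent with positive probability.

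**LEMMA 3.6 (ASCENTS CONFLICT).** *Any two different ascents conflict.*

PROOF. By Lemma 3.2, an optimal continuation from $(t,d)$ stops after exactly $(t+1-d)/2$ consecutive YES answers, or after exactly $(t+1+d)/2$ consecutive NO answers. These two numbers determine $(t,d)$. Ascents ending at different positions therefore conflict.

Suppose $h(\mathbf n)$ and $h(\mathbf n')$ end at the same position, and that $h(\mathbf n')$ has the smaller offset. Continue both with $g(\mathbf n)$. By Lemma 3.4(a), they make the same bets and reach $(3,2)$. The first arrives with offset $w^*+\xi$, and the second with offset below $w^*$. By Lemma 3.4(b), the first must now take bet 2 and the second must take bet 1. No tree does both. □

PROOF OF THEOREM 3.1. By Lemmas 2.1 and 3.6, a controller that maximizes $G-\lambda L$ has at least $(N+1)^{2k}\ge(m/10k)^{2k}$ states.

There are finitely many trees. Choose $\delta$ so that $2(1+\lambda)\delta$ is less than the gap between the best value of $G-\lambda L$ and the next distinct value among trees, and apply Lemma 2.2. Every tree minimizing $E+\eta\lambda C$ then maximizes $G-\lambda L$, and the same follows for mixtures.

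Let $\tau$ and $\alpha$ be the error and cost of one minimizing tree. An optimal controller for Problem 1 or Problem 3 has $E\le\tau$ and $C\le\alpha$. It therefore minimizes $E+\eta\lambda C$, and the bound applies. □

## 4. IDENTICAL FILTERS

The filters of Section 3 are finely tuned, and their workers are weak. We now obtain half the exponent with identical filters and workers of any accuracy.

**THEOREM 4.1 (IDENTICAL FILTERS).** *Fix $k\ge2$ and $e\in(0,1/2)$. For every sufficiently large $m$ there are a rational $s$ and a $\gamma>0$ with the following property. If all $k$ filters have selectivity $s$, false negative rate $e$, and the same false positive rate $e_0\in(e,e+\gamma)$, then every optimal controller for Problem 2 has at least $(m/5k)^k$ states.*

The bound carries over to Problem 1 with $\tau$ equal to the minimum error, and to Problem 3 with $\alpha=m$.

### 4.1 Symmetric Errors

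First let $e_0=e$. The *level* of filter $i$ is $D_i=y_i-x_i$. A filter at level $D$ holds with posterior probability

$$\pi(D)=\Big(1+\frac{1-s}{s}\Big(\frac{e}{1-e}\Big)^{D}\Big)^{-1}.$$

The function $\log\pi$ is strictly increasing and strictly concave. The item is good with posterior probability $\Pi=\prod_i\pi(D_i)$. Minimizing error means maximizing the expected final value of $(2\Pi-1)^+$.

A question is *decisive* if YES would give $\Pi>1/2$ and NO would give $\Pi<1/2$. Suppose $t\ge1$ questions remain and filter $j$ has the lowest level, possibly tied. A *witness* for $j$ is a sequence of $t-1$ answers to $j$ such that $j$ is strictly lowest after each answer, and one further question to $j$ is decisive.

**LEMMA 4.2 (ASK A LOWEST FILTER).** *Asking about a lowest filter is always optimal. If some lowest filter has a witness, no other kind of action is optimal.*

PROOF. Since $\Pi$ is a martingale, stopping is never better than asking. With a witness it is strictly worse, by Jensen's inequality, because $\Pi$ can end on either side of $1/2$. Filters at equal levels are interchangeable. It remains to compare a lowest filter $j$ with a filter $i$ such that $D_i>D_j$. We use induction on $t$.

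Let $t=1$. A question at level $D$ multiplies $\Pi$ by a factor of mean one, whose two values are $\pi(D\pm1)/\pi(D)$. By strict concavity, both outcomes for $i$ lie strictly between the outcomes for $j$. Convexity of $(2\Pi-1)^+$ makes $j$ at least as good, and strictly better if it is decisive.

Let $t\ge2$. After a question to $i$, filter $j$ is still lowest, so by induction it is optimal to ask about $j$ next. Exchanging these two questions does not change the distribution of the resulting state. Thus the loss from starting with $i$ instead of $j$ equals the expected loss from asking about $i$ after one answer to $j$. This is nonnegative. With a witness, it is positive after the witness's first answer, by induction. □

Choose $t_0$ with the parity of $m$, and a rational $s$, such that

$$\pi(2)^{k-1}\pi(2-t_0)<\tfrac12<\pi(2)^{k-2}\pi(1)\pi(3-t_0), \tag{4}$$

$$\pi(0)^{k-1}\pi(-1)>\tfrac12, \tag{5}$$

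and $\Pi\ne1/2$ whenever all levels lie in $[2-t_0,2]$.

To see that this is possible, take the $s$ that makes the first inequality of (4) an equality. The second inequality then holds by strict concavity. This $s$ tends to 1 as $t_0$ grows, so (5) holds for large $t_0$. Now decrease $s$ slightly, avoiding finitely many values. The choice depends only on $k$, $e$ and the parity of $m$.

Call a history *regular* if:

- more than $t_0$ questions remain;
- the lowest level is at most 1; and
- all levels are in $\{0,1,2\}$, except that one may be $-1$ or $-2$.

**LEMMA 4.3 (WITNESSES).** *At a regular history, every lowest filter has a witness.*

PROOF. Let $j$ be lowest, and vary only its level. By (4), (5) and the absence of ties, there is $d^*\in[2-t_0,-2]$ such that $\Pi<1/2$ at levels up to $d^*$ and $\Pi>1/2$ above it. Questions at levels $d^*$ and $d^*+1$ are both decisive.

One of these levels has the parity of $D_j+t-1$. Move directly to it, which takes at most $t_0-1$ answers. Then repeat NO, YES until $t-1$ answers have been given. After each answer, filter $j$ is below its initial level or at a negative level, so it is strictly lowest. □

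### 4.2 Slightly Asymmetric Errors

PROOF OF THEOREM 4.1. There are finitely many histories, and posteriors and action values are continuous in $e_0$. Choose $\gamma<1/2-e$ so small that, for $e_0\in(e,e+\gamma)$, every action that was suboptimal at $e_0=e$ remains so, and every strict comparison of $\Pi$ with $1/2$ is preserved. Optimal strategies then ask about a lowest filter at regular histories and along their witnesses.

**The final test:** Suppose all levels are 2 and exactly $t_0$ questions remain. By (4) and concavity, a continuation has $\Pi<1/2$ if it consists of $t_0$ NO answers to a single filter, and has $\Pi>1/2$ otherwise. Let $\pi_l$ be the current posterior of filter $l$. The best continuation that starts with $l$ reduces the error of an immediate Pass by

$$\pi_l\,e^{t_0}+(1-\pi_l)(1-e_0)^{t_0}-2\Pi\,e^{t_0}>0.$$

This is strictly decreasing in $\pi_l$. Each extra pair of one NO and one YES multiplies the odds against a filter by $e_0(1-e_0)/(e(1-e))>1$. Hence an optimal strategy must ask about a filter with the most NO answers.

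**Phases:** A *phase with vector $\mathbf n$* starts with all filters at the same level. The first time filter $i$ is asked about, if $n_i>0$, we answer NO, then $n_i-1$ copies of the pair NO, YES, and then YES. While the histories are regular, all these questions must go to $i$, because it is strictly lowest until it returns to its starting level. Every other question is answered YES.

The phase ends after $k+2\sum_in_i$ questions, with all levels raised by one and $n_i$ new NO answers to filter $i$. We use two phases, from level 0 to 1 and from level 1 to 2, with $R=(m-t_0)/2-k$ NO answers in total. Every history before their end is regular, and they lead to the final test.

**Conflicts:** Let $N=\lfloor(R-2)/2k\rfloor$. For each $\mathbf n\in\{0,2,\dots,2N\}^k$, fix a first phase with vector $\mathbf n$ that the controller produces with positive probability. We show that the histories for $\mathbf n\ne\mathbf n'$ conflict.

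If their lengths differ, an optimal continuation of the shorter one uses the entire remaining budget along a witness. It would exceed the budget after the longer one.

If their lengths agree, there are $i,j$ with $n_i\ge n_i'+2$ and $n_j'\ge n_j+2$. Choose a second-phase vector supported on $\{i,j\}$ that brings the total after $\mathbf n$ to $R$ and leaves $x_i-x_j\in\{1,2\}$. This is possible because

$$x_i+x_j\ge R-2N(k-2)\ge4N+2,$$

so both required counts are at least $2N$. After $\mathbf n$, filter $i$ has strictly the most NO answers. After $\mathbf n'$ and the same second phase, filter $j$ does. The final test requires different questions, so the histories conflict.

Lemma 2.1 gives $(N+1)^k$ states, which is at least $(m/5k)^k$ for large $m$. □

## 5. OTHER REPRESENTATIONS

A short program can simulate a controller with many states. We therefore also consider *circuit strategies*, in which a Boolean circuit maps the history, and possibly a random seed fixed for the run, to the next action. In this section the parameters are rationals in binary, and $m$ is in unary.

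**THEOREM 5.1 (CIRCUITS).** *Deciding whether some strategy has $E\le\tau$ is PSPACE-complete. Moreover, the following are equivalent:*

1. *Every instance of Problem 2 has an optimal circuit strategy of polynomial size.*
2. *Every feasible instance of Problem 1 has a circuit strategy of polynomial size with $E\le\tau$, whatever its expected cost.*
3. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

The reduction first encodes a quantified formula as the task of hitting an exact sum. It then makes the betting game reward hitting that sum.

### 5.1 Hitting a Target

Deciding a formula $\exists X_1\forall Y_1\cdots\exists X_q\forall Y_q\,\varphi$, with $\varphi$ in 3-CNF, is PSPACE-complete [10]. Let $n$ be $q$ plus the number of clauses. By padding, we may assume that $n$ is large. Put

$$m=n^4,\qquad B=3m+1,\qquad M=B^{2n}.$$

We use base-$B$ numbers with a *round* digit for each $j\le q$, a *link* digit for each $j<q$, and a *clause* digit and a *slack* digit for each clause. The target $T<M$ has 3 in each clause digit and 1 in each of the other digits just listed.

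A *move* is a pair $(g,h)$. It adds $g$ on YES and $h$ on NO. There are two kinds:

- A move for round $j$ specifies a value of $X_j$ and, if $j>1$, a claimed value $y'$ of $Y_{j-1}$. Its answer sets $Y_j$, with YES meaning 1. It adds 1 to round digit $j$, $Y_j$ to link digit $j$, and $1-y'$ to link digit $j-1$, where these digits exist. It adds to each clause digit the number of that clause's literals made true by $X_j$ and $Y_j$.
- A move for a clause adds 1 to its slack digit and a specified value in $\{0,1,2\}$ to its clause digit, whatever the answer.

Call a strategy *winning* if it always stops within $m$ moves with sum $T$ modulo $M$.

**LEMMA 5.2 (WINNING STRATEGIES).** *If the formula is true, some strategy wins in exactly $n$ moves. Conversely, a winning strategy plays rounds $1,\dots,q$ once each, in order, and always produces an assignment satisfying $\varphi$.*

PROOF. For a true formula, play the rounds in order with correct claims and winning values. Then bring each clause digit up to 3.

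Conversely, $m$ moves produce no carries, so all digits must match those of $T$. Each round and each clause therefore gets exactly one move. If round $j+1$ preceded round $j$, the answer to round $j$ could contradict the claim already made, and the link digit would be wrong. Finally, a clause digit cannot reach 3 without a true literal. □

### 5.2 From Moves to Bets

Let $b=M^7$ and $W=b^5$.

**Move bets:** For a move $(g,h)$, let $\gamma=(g-h)\bmod M$ and $f(\xi)=\xi^2/(b+\xi)$. By binary search, find the least $\xi\in\{g,g+M,g+2M,\dots\}$ with $f(\xi)\ge\gamma$. Since $f(\xi)\ge\xi^2/2b$ for $\xi\le b$, we have $\xi\le2M^4$. On $[0,2M^4]$ we have $0\le f'\le4/M^3$, so $f(\xi)-\gamma\le4/M^2$. Set

$$u=b+\xi,\qquad v=b^2/u=b-\xi+f(\xi).$$

The two increments are within $4/M^2$ of integers congruent to $g$ and $h$ modulo $M$. Each has absolute value at most $2b$ and probability at least $1/3$. Every move bet has variance exactly $b^2$.

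**Filler bets:** Let $J$ be least with $2^JM\ge12nb/m$. For each $a\in\{M\}\cup\{M(1+2^j):0\le j\le J\}$, add the bet

$$u=a,\qquad v=W+D_a,\qquad\text{where }D_a=\frac{b^2-a^2}{2a}.$$

All these values of $a$ are at most $A=48nb/m$.

The initial fortune is $z_0=W+\zeta_0$, where $\zeta_0=-T-(m-n)M-3nb$.

We may extend any tree to exactly $m$ bets by appending fillers, and let it Pass exactly when $z_m>0$. By Jensen's inequality this does not decrease $G$. In the *ideal run* of such a tree, fillers always receive YES and move bets have their usual probabilities. Write $\zeta_t=z_t-W$ in this run.

**LEMMA 5.3 (QUADRATIC PENALTY).** *Uniformly over these trees, as $n\to\infty$,*

$$2W(G-z_0)=mb^2+\zeta_0^2-\mathbb E_{\rm ideal}[\zeta_m^2]+o(3^{-n}).$$

The proof is in the appendix.

PROOF OF THEOREM 5.1. Backward induction over histories has depth $m$ and uses numbers of polynomial length. It computes the minimum error and an optimal next action in polynomial space. This proves membership in PSPACE and that 3 implies 1. Clearly 1 implies 2.

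Suppose the formula is true, and play its $n$ winning moves. Their increments add up to within $4n/M^2$ of an integer $\Sigma\equiv T\pmod M$, with $|\Sigma|\le2nb+1$. The integer $(3nb+T-\Sigma)/M$ lies in $[0,2^Jm/2]$. It is a sum of at most $m/2$ copies of $2^J$ and at most $J$ smaller powers of two.

Since $J=O(n\log n)$, we can choose exactly $m-n$ fillers whose total is $-\zeta_0-\Sigma$. Then $|\zeta_m|\le4n/M^2$, so $\mathbb E_{\rm ideal}[\zeta_m^2]=o(3^{-n})$.

Now suppose that a tree misses $T$ on some ideal run. It then misses with probability at least $3^{-n}$. Indeed, either that run has at most $n$ moves, or its first $n$ move answers already lead to an extra move, which guarantees a miss. A miss gives $|\zeta_m|\ge1-4m/M^2\ge1/2$. Hence $\mathbb E_{\rm ideal}[\zeta_m^2]\ge3^{-n}/4$.

Apply Lemma 2.2 with $\delta=3^{-n}/(64W)$, and set

$$\tau=P-\eta\Big(z_0+\frac{mb^2+\zeta_0^2-3^{-n}/8}{2W}\Big).$$

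By Lemma 5.3, a true formula gives a strategy with $E\le\tau$, and every tree with $E\le\tau$ wins on all its ideal runs. A mixture with $E\le\tau$ contains such a tree. With Lemma 5.2, this proves PSPACE-hardness.

Finally, assume 2, and let $F$ be the characteristic function of a PSPACE language. For each input length, the reduction of [10] gives a quantified formula $\Psi(w,X)$ of polynomial size that holds exactly when $X=F(w)$. Apply our construction to the true formula $\forall w\,\exists X\,\Psi(w,X)$, adding dummy variables to make the quantifiers alternate.

Take a polynomial-size circuit strategy with $E\le\tau$, and fix its seed so that this still holds. On input $w$, simulate it, using the bits of $w$ as the answers in their rounds and answering YES elsewhere. By Lemma 5.2, the value it chooses for $X$ is $F(w)$. The simulation has at most $m$ steps, so $F$ has polynomial-size circuits. Thus 2 implies 3. □

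## 6. RELATED WORK

Four lines of work are close to ours.

**Crowd filtering:** The model, the grid, its linear program and the question of a smaller representation come from Parameswaran et al. [9]. Later work [8] treats richer worker models and controls the table size by discretizing posterior probabilities, at some loss of optimality. Groz et al. [4] give more scalable algorithms for a single filter. These works provide upper bounds. Theorem 3.1 shows that for conjunctions, no merging of grid points can improve the worst-case exponent while preserving optimality.

**Sequential testing:** Ünlüyurt [11] surveys the evaluation of Boolean functions by costly tests, including the sorting rule for noiseless conjunctions. Wei et al. [12] allow imperfect tests but use each at most once, whereas our constructions depend on repeated questions. Castañón [2] proves that an index rule is optimal for a related search problem under symmetric noise. Lemma 4.2 is an elementary interchange argument in that spirit, and we use it only as a tool.

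**Decision diagrams:** Lemma 2.1 is the usual distinguishability argument for automata. Lower bounds for decision diagrams of threshold functions [6] likewise separate partial sums by completing them near a threshold. Our setting has no prescribed function or order of questions. The main work is to make optimality alone force both.

**Complexity of stochastic control:** Papadimitriou and Tsitsiklis [7] prove PSPACE-completeness for general partially observed decision processes, and draw consequences for precomputed policies. PSPACE-hardness is also known for stochastic packing [3] and for budget objectives in Markov decision processes [5]. The digit encoding of Section 5.1 is a standard subset-sum device, and we claim no novelty for it. Those models let the reduction design transitions, capacities or target sets. Section 5 has only independent static bits, repeatable binary questions and the error of a conjunction.

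## 7. CONCLUSION

For each fixed $k\ge2$, the worst-case size of an exactly optimal controller for the core filtering problem is $\Theta(m^{2k})$, so the CrowdScreen grid is optimal up to a constant depending on $k$. Exponential growth in $k$ also occurs for identical filters with accurate workers. Circuits cannot always be polynomially small either, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

All three constructions rely on small differences in value. They do not determine how the size falls when extra error or a larger budget is allowed. They also leave open the worst-case exponent, between $k$ and $2k$, when the error rates are bounded away from $1/2$.

## APPENDIX

## A. PROOF OF THE QUADRATIC PENALTY

We prove Lemma 5.3 in three steps.

**Step 1: Conditioning on the first crash.** The fortune is a martingale, so $G=z_0+\mathbb E[z_m^-]$, where $z^-=\max\{-z,0\}$. Call a NO answer to a filler a *crash*. In an ideal run $|\zeta_t|\le3bm<W$, so the final fortune can be negative only after a crash.

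Suppose the first crash occurs at step $t$, on filler $a_t$. The fortune becomes $\zeta_{t-1}-D_{a_t}$. Let $R_t\ge0$ be the conditional expectation of $z_m^+$ given this history. By the martingale property, the conditional expectation of $z_m^-$ is $D_{a_t}-\zeta_{t-1}+R_t$.

Filler $a$ crashes with probability $a/(W+D_a+a)$. Summing over the first crash gives

$$W(G-z_0)=\mathbb E_{\rm ideal}\sum_{t\text{ a filler step}}\kappa_t\,a_t\,(D_{a_t}-\zeta_{t-1}+R_t).$$

Here $\kappa_t$ is $W/(W+D_{a_t}+a_t)$ times the product of the YES probabilities of the earlier fillers. Since $D_a+a\le b^2$ and $mA\le b^2$, we have $1-2b^2/W\le\kappa_t\le1$.

**Step 2: Removing the error terms.** Fix $t$. Consider the process in which fillers before step $t$ receive YES, a filler at step $t$ receives NO, and all other answers have their usual probabilities. Let $H$ be the sum of all move increments. It is the final value of a mean-zero martingale with $m$ increments, each at most $2b$ in absolute value.

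If step $t$ is a filler, then for large $n$,

$$z_m\le H+mA-\min_aD_a\le H-\frac{bm}{100n}.$$

This uses $\zeta_0<0$, $mA=48nb$ and $D_a\ge bm/(96n)-A/2$.

Azuma's inequality [1] gives $\Pr[H\ge x]\le\exp(-x^2/(8mb^2))$ for $x>0$. As $H\le2bm$ and $m=n^4$,

$$\mathbb E_{\rm ideal}\big[R_t\,\mathbf 1\{t\text{ is a filler step}\}\big]\le2bm\exp(-n^2/80000).$$

The terms $R_t$ thus contribute at most $2b^2m^2\exp(-n^2/80000)$ in total. This is $o(3^{-n})$, because $\log b=O(n\log n)$.

Also $|a_t(D_{a_t}-\zeta_{t-1})|\le4b^2m$. Replacing every $\kappa_t$ by 1 changes the remaining sum by at most $8m^2b^4/W=8m^2/b=o(3^{-n})$.

**Step 3: Telescoping.** At a filler step of the ideal run, the definition of $D_a$ gives

$$2a_t(D_{a_t}-\zeta_{t-1})=b^2-(\zeta_t^2-\zeta_{t-1}^2).$$

At a move step, the right-hand side has conditional mean zero, since the bet is fair and has variance $b^2$. We may therefore sum that side over all $m$ steps. Its expectation is $mb^2+\zeta_0^2-\mathbb E_{\rm ideal}[\zeta_m^2]$, which proves the lemma. □
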